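# Generic CPD Retrieval From Block Row Kronecker-Structured Linear Systems Without Oversampling

Claude

*Autonomous unpublished manuscript*

A block row Kronecker-structured linear system measures a tensor of order $N$ through compressed copies. We consider systems with $N$ copies, each of which leaves one mode intact. The known generic conditions for retrieving a rank-$R$ canonical polyadic decomposition from such a system require every copy to have a unique decomposition of its own. In this paper, we show that the coupling between the copies can replace this requirement. Let $N\ge3$, and let mode $n$, of dimension $I_n$, be compressed to dimension $P_n$, with $2\le P_n\le I_n/2$. For generic factor and compression matrices, the decomposition is then determined as soon as every copy contains $R$ vectors along its intact mode, even if $R$ exceeds all dimensions. This condition is also necessary if $I_n>(N-1)P_n$ for all $n$. For equal $P_n$, the number of measurements at the threshold equals the number of entries in the factor matrices. The sufficient condition also holds for an explicit pattern of sampled fibers. Finally, we treat compressed dimensions that differ between the copies, under explicit size conditions that require $N\ge4$. The results concern uniqueness for exact data.

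**Keywords: tensor, canonical polyadic decomposition, compressed sensing, Kronecker, identifiability, fiber sampling**

## 1. INTRODUCTION

A generic matrix of rank $R$ is determined by $R$ of its rows and $R$ of its columns. This fact underlies skeleton and cross approximation [1], which need about as many samples as the factors have entries. It is natural to ask for the same economy for a tensor that admits a canonical polyadic decomposition (CPD). Unlike the rank of a matrix, the rank of a tensor can be far larger than its dimensions, so the question is not one of linear algebra.

In Hendrikx and De Lathauwer [2], a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ is measured through a block row Kronecker-structured (BRKS) linear system

$$\Big(\bigotimes_{n=1}^N\mathbf A^{(m,n)}\Big)\operatorname{vec}(\mathcal X)=\mathbf b^{(m)}\quad\text{for } m=1,\ldots,N,\tag{1}$$

with generating matrices $\mathbf A^{(m,n)}\in\mathbb R^{P_{mn}\times I_n}$. The matrix $\mathbf A^{(m,m)}$ has full column rank. Block row $m$ therefore delivers a compressed tensor with

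$$K_m=\prod_{n\ne m}P_{mn}$$

uncompressed mode-$m$ vectors, or fibers. The generic conditions in [2, Theorem 4] make the CPD of each compressed tensor unique. They require $I_m\ge R$ and imply $K_m\ge(\sqrt R+1)^2$. It is noted in [2] that the $N$ decompositions are coupled, but the conditions do not exploit this. We ask whether the coupling makes $K_m\ge R$ sufficient. For $K_m=R$, a single block row says nothing about its compressed factor matrices, since almost any choice of them fits it exactly.

Theorem 1 gives a positive answer for $N\ge3$, $P_{mn}=P_n\ge2$ and $I_n\ge2P_n$, with generic factor and generating matrices. By Theorem 3, the threshold $R=\min_mK_m$ is exact if $I_n>(N-1)P_n$. For $I_n=I$ and $P_n=P$, a CPD of rank $R=P^{N-1}$ is thus determined by $NIR$ measurements, while it has $NIR-(N-1)R$ degrees of freedom. For $I=2P$, this rank is at least $(N+3)/4$ times the largest rank for which a single compressed tensor can have a generically unique CPD. Theorem 1 also covers an explicit selection of $P^{N-1}$ fibers per mode, which gives a skeleton theorem for the CPD.

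Several other results concern a CPD given by structured measurements. In Sidiropoulos et al. [3] and Kanatsoulis et al. [4], retrieval rests on the uniqueness of the CPD of a compressed or sampled subtensor. In Shah et al. [5], an optimal order of measurements is obtained from a few contractions, for linearly independent factor vectors. In Sørensen and De Lathauwer [6, 7], deterministic conditions are derived for coupled CPDs and for fiber sampling, and it is shown that coupling can make individually non-unique decompositions unique. To our knowledge, these conditions do not yield the threshold above. In Haselby et al. [8], the system in Equation (1) is analyzed for low multilinear rank. In Breiding et al. [9], one measurement more than the number of degrees of freedom is shown to suffice, for generic unstructured measurements. Uniformly sampled entries are treated for fixed rank in Hamaguchi and Tanigawa [10].

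Our proofs use the tangential contact method of Chiantini, Ciliberto and Ottaviani [11, 12], in the Hessian form of [13]. The idea of placing the rank-1 terms at coordinate points appears in Catalisano et al. [14]. The new ingredient is a weighted grid of such points that exhausts all measurements, and on which the first- and second-order conditions can still be solved by hand.

After fixing notation, we reduce the BRKS system to a coupled CPD in Section 2. Section 3 contains the main theorem. In Section 4, we use a different argument for large block rows with arbitrary dimensions. In Section 5, we give necessary conditions and compare the bounds.

### 1.1. Notations and Definitions

We write $\mathcal X=\sum_{r=1}^R\mathbf w_r^{(1)}\otimes\cdots\otimes\mathbf w_r^{(N)}$, with factor matrices $\mathbf W^{(n)}$. The $i$th unit vector is $\mathbf e_i$, and entries are indicated by square brackets. Throughout, $N\ge3$, and without loss of generality $\mathbf A^{(m,m)}$ is the identity.

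We say that the CPD *can be retrieved* if every sum of $R$ real or complex tensors of rank at most one that solves Equation (1) has the same terms as $\mathcal X$, up to order. A property is *generic* if it holds outside a proper algebraic subset. It then holds with probability one for real parameters with a density, so we may work over $\mathbb C$. The set on which retrieval fails is constructible. Hence we may first fix generic generating matrices and then take generic factor matrices.

Retrieval is preserved when rows are added to the generating matrices. Generic retrieval is also preserved when $R$ is decreased, because two different decompositions remain different when the same terms are added to both.

## 2. REDUCING A BRKS LINEAR SYSTEM TO A COUPLED CPD

### 2.1. Eliminating the Uncompressed Modes

For one rank-1 term, let $\mathbf a_{mn}=\mathbf A^{(m,n)}\mathbf w^{(n)}$ for $m\ne n$, and let $\mathbf k_m=\bigotimes_{n\ne m}\mathbf a_{mn}$. An argument $(r)$ refers to the $r$th term. The mode-$m$ unfolding of block row $m$ is

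$$\mathbf B^{(m)}=\mathbf W^{(m)}\,[\mathbf k_m(1)\ \cdots\ \mathbf k_m(R)]^{\mathrm T}.\tag{2}$$

The vector $\mathbf z_n=(\mathbf a_{mn})_{m\ne n}$ lies in $E_n=\bigoplus_{m\ne n}\mathbb C^{P_{mn}}$. More precisely, it lies in the column space $L_n\subseteq E_n$ of the stacked matrices $\mathbf A^{(m,n)}$, $m\ne n$. Set $E=\prod_nE_n$ and $L=\prod_nL_n$. For $p=(\mathbf z_1,\ldots,\mathbf z_N)\in E$, define the multilinear map

$$\Phi(p)=\big(\mathbf a_{mn}\mathbf k_n^{\mathrm T}\big)_{m\ne n},$$

and call its target space $V$. The known matrices $\mathbf A^{(m,n)}\mathbf B^{(n)}$ form the vector $\sum_r\Phi(p_r)\in V$.

We call $(p_1,\ldots,p_R)\in L^R$ *identifiable* if every tuple in $L^R$ with the same sum has the same summands $\Phi(p_r)$, up to order. If all $\mathbf a_{mn}$ are nonzero, then $\Phi(p)$ contains the nonzero matrices $\mathbf z_n\mathbf k_n^{\mathrm T}$. It therefore determines the $\mathbf z_n$ up to scalars with product one. For $R\le K_m$ and generating matrices of full row rank, the vectors $\mathbf k_m(r)$ are generically independent, and Equation (2) then determines $\mathbf W^{(m)}$. Hence it suffices to prove that a generic tuple in $L^R$ is identifiable.

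### 2.2. Contact Spaces

Let $T_r=d\Phi_{p_r}(L)$ and $T=\sum_rT_r$. Because of the scaling indeterminacy, $\dim T_r\le D:=\dim L-N+1$. We call the tuple *regular* if $\dim T=RD$, in which case the sum is direct. The *contact space* at $p_r$ is

$$C_r=\{d\Phi_{p_r}(\dot p):\ \dot p\in L,\ d^2\Phi_{p_r}(\dot p,\zeta)\in T\text{ for all }\zeta\in L\}.$$

Taking $\dot p=(\mathbf z_1(r),0,\ldots,0)$ shows that $\Phi(p_r)\in C_r$. Regularity is an open condition, and on regular tuples $\dim C_r$ is upper semicontinuous. Both statements remain true when the $L_n$ vary in their Grassmannians.

The next lemma is a form of the criterion in [12, 13].

**Lemma 1.** *Suppose that a regular tuple exists in $L^R$, and let $(p_r)$ be generic. If $(p'_j)\in L^R$ satisfies $\sum_j\Phi(p_j')=\sum_r\Phi(p_r)$, then all vectors $\mathbf a'_{mn}(j)$ are nonzero, and $\Phi(p_j')\in\sum_rC_r$ for all $j$.*

*Proof:* The sum map factors through $Y^R$, where $Y$ is the $D$-dimensional variety of tensors of rank at most one in $\bigotimes_nL_n$. The closure $\Sigma$ of its image has dimension $RD$. The tuples that are not regular, or contain a zero vector $\mathbf a_{mn}$, lie in a proper closed subset of $Y^R$, whose image has smaller dimension. Hence $(p'_j)$ avoids this subset. Moreover, the common sum is a smooth point of $\Sigma$.

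At both tuples, the sum map is thus a submersion onto $\Sigma$. Computed at $(p_r)$, the second fundamental form of $\Sigma$ is $\sum_rd^2\Phi_{p_r}(\dot p_r,\zeta_r)$ modulo $T$, so its kernel is $\sum_rC_r$. Computed at $(p'_j)$, the same kernel contains every $\Phi(p_j')$. ∎

We also use the trisecant lemma [11, Proposition 2.6]. *If an irreducible algebraic cone of dimension $D\ge2$ spans a space of dimension at least $R+D$, then the span of $R$ generic points of the cone meets the cone only in multiples of these points.*

## 3. RETRIEVING A CPD FROM BLOCK ROWS WITH COMMON DIMENSIONS

Let $Q_1,\ldots,Q_{N-1}\ge2$. For $t=1,\ldots,N-1$, the $t$th compressed mode of block row $m$ is

$$n(m,t)=t\ \text{ if } t<m,\qquad n(m,t)=t+1\ \text{ if } t\ge m.$$

In Sections 3.1 and 3.2, we assume that this mode is compressed to dimension $Q_t$ and that $R=Q_1\cdots Q_{N-1}$. For $N\ge4$, we also assume $Q_1\le Q_2$ and $Q_{N-1}\le Q_{N-2}$.

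In each mode, we divide the block rows into two classes. For $m\ne n$, let

$$\gamma(m,n)=\begin{cases}1&\text{if } n=1\text{ and } m=N,\\ 1&\text{if } 1<n<N\text{ and } m<n,\\ 1&\text{if } n=N\text{ and } m\text{ is odd},\\0&\text{otherwise.}\end{cases}\tag{3}$$

Let $L^0_n\subseteq E_n$ be the subspace on which $\mathbf a_{mn}$ depends on $m$ only through $\gamma(m,n)$. We consider any $L$ with $L_n^0\subseteq L_n\subseteq E_n$, and we write $\bar T\supseteq T$ for the space $T$ computed with $L=E$. For $N=3$, we have $L^0=L=E$.

### 3.1. A Grid of Rank-1 Terms

Write $\mathbf c_{mt}=\mathbf a_{m,n(m,t)}$, so that $\mathbf k_m=\bigotimes_t\mathbf c_{mt}$. We index both the terms and the entries of $\mathbf k_m$ by the grid $G=\prod_t\{1,\ldots,Q_t\}$. We write $r\sim_ts$ if $r,s\in G$ differ in coordinate $t$ and in no other.

The components of $\Phi$ are the matrices $\mathbf c_{mt}\mathbf k_{n(m,t)}^{\mathrm T}$. Accordingly, $\mathbf y\in V$ has entries $y_{mt}[i,s]$, with $i\le Q_t$ and $s\in G$. An entry is *diagonal* if $i=s_t$. The components with a given $t$ form *level* $t$, and $\pi_t$ is the projection onto that level.

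Choose algebraically independent numbers $u(r),v(r)$ for $r\in G$. Define $p_r\in L^0$ by

$$\mathbf c_{mt}(r)=\sigma_{mt}(r)\,\mathbf e_{r_t},\qquad \sigma_{mt}=\begin{cases}u&\text{if }(m,t)=(N,1),\\ v&\text{if } t=N-1\text{ and } m<N\text{ is odd},\\1&\text{otherwise.}\end{cases}$$

Let $h_m=\prod_t\sigma_{mt}$. Then $h_N=u$, and for $m<N$ we have $h_m=v$ if $m$ is odd and $h_m=1$ if $m$ is even. Component $(m,t)$ of $\Phi(p_r)$ has one nonzero entry, namely $\omega_{mt}(r)$ at position $[r_t,r]$, where $\omega_{mt}=\sigma_{mt}h_{n(m,t)}$. As monomials in $u$ and $v$,

$$\omega_{tt}\ne\omega_{t+1,t}\ \text{ for all } t,\qquad \omega_{21}\ne\omega_{N1},\qquad\omega_{1,N-1}\ne\omega_{2,N-1}.\tag{4}$$

For $r\ne s$, the ratios $\rho_{mt}=\omega_{mt}(r)/\omega_{mt}(s)$ differ whenever the monomials do.

We describe a perturbation $(\dot p_r)\in E^R$ by

$$x_m(r,s)=\frac{\dot{\mathbf c}_{mt}(r)[s_t]}{\sigma_{mt}(r)}\ \text{ for } s\sim_tr,\qquad\theta_{mt}(r)=\frac{\dot{\mathbf c}_{mt}(r)[r_t]}{\sigma_{mt}(r)},\qquad\kappa_m=\sum_t\theta_{mt}.$$

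By the product rule, $\mathbf y=\sum_rd\Phi_{p_r}(\dot p_r)$ has the following entries, where $n=n(m,t)$:

$$y_{mt}[s_t,r]=\omega_{mt}(r)x_m(r,s)+\omega_{mt}(s)x_n(s,r)\quad\text{for } s\sim_tr,\tag{5}$$

$$y_{mt}[s_t,s]=\omega_{mt}(s)\big(\theta_{mt}(s)+\kappa_n(s)\big)+\sum_{t'\ne t}\ \sum_{r\sim_{t'}s}\omega_{mt}(r)x_n(r,s).\tag{6}$$

**Lemma 2.** *The grid has the following properties.*

*1) If the off-diagonal entries of $\mathbf y$ in level $t$ vanish, then $x_m(r,s)=0$ for all $m$ and all $r\sim_ts$.*

*2) If all off-diagonal entries of $\mathbf y\in\bar T$ vanish, then $\sum_ty_{mt}[s_t,s]/\omega_{mt}(s)$ is independent of $m$ for every $s$.*

*3) The tuple $(p_r)$ is regular.*

*Proof:* 1) Use Equation (5) with $m=t$, and then with $m=t+1$ and $r,s$ exchanged. This gives

$$\rho_{tt}\,x_t(r,s)+x_{t+1}(s,r)=0=\rho_{t+1,t}\,x_t(r,s)+x_{t+1}(s,r).$$

By Equation (4), both unknowns vanish for all $r\sim_ts$. Since $n(m,t)\in\{t,t+1\}$, Equation (5) now gives $x_m(r,s)=0$ for every $m$.

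2) All $x_m$ vanish by 1). By Equation (6), the sum equals $\kappa_m(s)+\sum_{n\ne m}\kappa_n(s)$.

3) If $\mathbf y=0$, then all $x_m$ vanish, $\theta_{mt}=-\kappa_{n(m,t)}$ and $\sum_n\kappa_n=0$. The kernel thus consists of the $(N-1)R$ scaling directions. ∎

### 3.2. Computing the Contact Spaces

Let $\tau\le N-2$ and $\mathbf M\in\mathbb C^{Q_\tau\times Q_\tau}$. Let $\Lambda:E\to E$ multiply the vectors $\mathbf c_{m\tau}$ with $m\le\tau$ by $\mathbf M$, and set all other vectors to zero. A component of $\Phi$ contains exactly one of these vectors if its level is at most $\tau$, and none otherwise. Hence $d\Phi_p(\Lambda p)=\widehat{\mathbf M}\Phi(p)$, where $\widehat{\mathbf M}$ applies $\mathbf M$ to that factor in levels $1,\ldots,\tau$ and annihilates the other levels. Differentiating gives

$$\widehat{\mathbf M}\,d\Phi_p(\dot p)=d^2\Phi_p(\dot p,\Lambda p)+d\Phi_p(\Lambda\dot p).$$

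On the grid, $\Lambda p_r\in L^0\subseteq L$, and therefore

$$\widehat{\mathbf M}\,C_r\subseteq\bar T.\tag{7}$$

If $L=E$, this holds for every tuple. Taking $\mathbf M$ equal to the identity, for each $\tau$, shows that $\pi_tC_r\subseteq\bar T$ for all $t$.

**Lemma 3.** *On the grid, let $\mathbf g\in T_r$ satisfy $\pi_t\mathbf g\in\bar T$ for all $t$. Then there are scalars $\lambda_t$ and vectors $\boldsymbol\xi,\boldsymbol\xi'$ such that:*

*1) $\pi_t\mathbf g=\lambda_t\pi_t\Phi(p_r)$ for $1<t<N-1$;*

*2) $\pi_1\mathbf g$ equals $\pi_1\Phi(p_r)$ with $\mathbf c_{11}$ replaced by $\boldsymbol\xi$;*

*3) $\pi_{N-1}\mathbf g$ equals $\pi_{N-1}\Phi(p_r)$ with $\mathbf c_{N,N-1}$ replaced by $\boldsymbol\xi'$.*

*Proof:* Write $\mathbf g=d\Phi_{p_r}(\dot p)$ and fix a level $\tau$. Let $\dot p^\tau\in E$ retain only the coordinates $x_m(r,s)$ with $s\sim_\tau r$. By Equation (5), the vector $\pi_\tau\mathbf g-d\Phi_{p_r}(\dot p^\tau)\in\bar T$ has only diagonal entries. We apply Lemma 2 to it, first at $r$ and then at $s\sim_tr$ with $t\ne\tau$. This shows that

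$$\theta_{m\tau}(r)+\kappa_{n(m,\tau)}(r)=:\lambda_\tau\qquad\text{and}\qquad\rho_{m\tau}\,x_{n(m,\tau)}(r,s)$$

are both independent of $m$.

Fix $s\sim_tr$ and write $x_m=x_m(r,s)$. For every $\tau\ne t$, it follows that $x_\tau=0$ if and only if $x_{\tau+1}=0$. If $t\ne1$, then $\rho_{21}x_1=\rho_{N1}x_1$. By Equation (4), $x_1=0$, and so $x_1=\cdots=x_t=0$. If $t\ne N-1$, then $\rho_{1,N-1}x_N=\rho_{2,N-1}x_N$, and so $x_{t+1}=\cdots=x_N=0$.

The only coordinates $x_m$ that remain belong to $\mathbf c_{11}$ and $\mathbf c_{N,N-1}$. The first of these vectors occurs once in each component of level $1$ and nowhere else. The same holds for the second vector and level $N-1$. The coordinates $\theta_{mt}$ contribute $\sum_t\lambda_t\pi_t\Phi(p_r)$, which gives the stated form. ∎

**Lemma 4.** *If $N\ge4$, then on the grid $C_r$ is spanned by $\Phi(p_r)$.*

*Proof:* Let $\mathbf g\in C_r$, so that Lemma 3 applies. After subtracting a multiple of $\Phi(p_r)$, we may assume $\lambda_2=0$. We show that $\mathbf g=0$.

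*Step 1: two identities for vectors in level 1.* Let $\mathbf y\in\bar T$ vanish outside level $1$, and take a perturbation that produces it. By Lemma 2, its coordinates $x_m$ vanish in all directions $t\ge2$. Fix $s\in G$, and let $\ell$ consist of $s$ and all $s'\sim_1s$. Set $x_m(s,s)=\theta_{m1}(s)$. For a monomial $f$ in $u$ and $v$, define

$$Z_n(f)=\sum_{s'\in\ell}\frac{f(s')}{f(s)}x_n(s',s),\qquad\beta_n=\sum_{t\ge2}\theta_{nt}(s),\qquad\delta_n=\beta_n+Z_n(h_n).$$

For $t\ge2$, Equation (6) reads $\theta_{mt}(s)=-\beta_n-Z_n(\omega_{mt})$ with $n=n(m,t)$. The right-hand side equals $-\delta_n$ if $n<N$.

Let $1<\mu<N$ be a block row with $\sigma_{\mu t}=1$ for all $t$, for instance $\mu=2$. Summing over $t\ge2$, for $m=N$, $m=\mu$ and $m=1$ in turn, gives

$$\beta_N=-\sum_{n=2}^{N-1}\delta_n,\qquad\beta_\mu=\delta_\mu-Z_N(u),\qquad\beta_1=\delta_2-Z_N(uv).$$

Hence

$$Z_\mu(1)=Z_N(u),\qquad\beta_1+Z_N(uv)=\beta_2+Z_2(h_2).\tag{8}$$

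In level $1$, we have $\omega_{11}=h_2$, $\omega_{\mu1}=v$ and $\omega_{N1}=uv$. For $m\in\{\mu,N\}$, Equations (5) and (6) give

$$\sum_{s'\in\ell}\frac{v(s)}{v(s')}\frac{y_{m1}[s_1,s']}{\omega_{m1}(s)}=Z_m(\omega_{m1}/v)+\beta_1+\sum_{s'\in\ell}\frac{v(s)}{v(s')}x_1(s,s').\tag{9}$$

By Equation (8), this quantity is the same for $m=\mu$ and $m=N$. Similarly,

$$\sum_{s'\in\ell}\frac{y_{N1}[s_1,s']}{\omega_{N1}(s)}=\sum_{s'\in\ell}\frac{y_{11}[s'_1,s]}{\omega_{11}(s)}.\tag{10}$$

Indeed, the two sides are obtained by adding $\sum_{s'\in\ell}x_1(s,s')$ to the two sides of the second identity in Equation (8).

*Step 2: level 1.* Take $s\sim_2r$, and apply Equation (7) with $\tau=2$ and $\mathbf M=\mathbf e_{s_2}\mathbf e_{r_2}^{\mathrm T}$. Since $\lambda_2=0$, the vector $\mathbf y=\widehat{\mathbf M}\mathbf g\in\bar T$ vanishes outside level $1$. For $s'\in\ell$, it has the entries

$$y_{11}[s'_1,s]=\omega_{11}(r)\boldsymbol\xi[s_1'],\qquad y_{m1}[s_1,s']=\omega_{m1}(r)\boldsymbol\xi[s_1']\quad\text{for } m\ge2.$$

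Because $\rho_{\mu1}\ne\rho_{N1}$ and $\rho_{11}\ne\rho_{N1}$, Equations (9) and (10) yield

$$\sum_{s'\in\ell}\frac{\boldsymbol\xi[s_1']}{v(s')}=0,\qquad\sum_{i=1}^{Q_1}\boldsymbol\xi[i]=0.$$

There are $Q_2-1\ge Q_1-1$ choices of $s$, and their lines $\ell$ are disjoint. The coefficient matrix of these equations thus consists of a row of ones and at least $Q_1-1$ rows with algebraically independent entries. It has rank $Q_1$, so $\boldsymbol\xi=0$.

*Step 3: levels $3,\ldots,N-2$.* Let $3\le\tau\le N-2$, and suppose that $\mathbf g$ vanishes in all levels below $\tau$. Take $s\sim_\tau r$ and $\mathbf M=\mathbf e_{s_\tau}\mathbf e_{r_\tau}^{\mathrm T}$. The vector $\widehat{\mathbf M}(\lambda_\tau\Phi(p_r)-\mathbf g)$ lies in $\bar T$. Its entries at $[s_t,s]$ are $\lambda_\tau\omega_{mt}(r)$ for $t<\tau$, and all its other entries vanish.

By Lemma 2, $\lambda_\tau\sum_{t<\tau}\rho_{mt}$ is independent of $m$. The sums for $m=\tau-1$ and $m=\tau$ agree in all terms except $t=\tau-1$, where they differ by Equation (4). Hence $\lambda_\tau=0$.

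*Step 4: level $N-1$.* We now have $\lambda_{N-2}=0$. Reverse the order of the modes, block rows and levels, and exchange $u$ and $v$. Apart from Lemmas 2 and 3, Steps 1 and 2 used only the following facts:

- In modes $2,\ldots,N-1$, the weights $\sigma_{mt}$ equal one, and the two classes are $m<n$ and $m>n$.
- We have $h_1=v$, $h_N=u$ and $h_2\ne uv$, and a block row $\mu$ exists.
- We have $Q_1\le Q_2$.

These facts also hold after the reversal, since $h_{N-1}\ne uv$ and $Q_{N-1}\le Q_{N-2}$. Hence $\boldsymbol\xi'=0$. ∎

### 3.3. Conditions for CPD Retrieval

**Theorem 1.** *Consider a tensor of order $N\ge3$ with generic factor matrices $\mathbf W^{(n)}\in\mathbb R^{I_n\times R}$, and a BRKS system with generic generating matrices. The CPD can be retrieved if*

*1) $P_{mm}\ge I_m$ for all $m$;*

*2) $P_{mn}=P_n$ for all $m\ne n$, where $2\le P_n\le I_n/2$;*

*3) $\prod_{n\ne m}P_n\ge R$ for all $m$.*

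*The same conclusion holds if, for $m\ne n$, the matrix $\mathbf A^{(m,n)}$ consists of rows $\gamma(m,n)P_n+1,\ldots,\gamma(m,n)P_n+P_n$ of the identity matrix, with $\gamma$ as in Equation (3).*

*Proof:* *Reduction.* Let $Q_t=P_t$ for $t\le N-2$ and $Q_{N-1}=P_N$, after numbering the modes such that

$$P_N\le P_1\le P_2\le\cdots\le P_{N-1}.$$

This numbering is also the one meant in the last sentence of the theorem, which we prove only for that numbering. If all $P_n$ are equal, any numbering will do.

The $Q_t$ satisfy the assumptions of this section, $Q_t\le P_{n(m,t)}$, and $\prod_tQ_t=\min_mK_m$. By Section 1.1, we may keep only the first $Q_t$ rows of $\mathbf A^{(m,n(m,t))}$ and take $R=\prod_tQ_t$.

For the selection matrices, $L=L^0$. For generic generating matrices, $L_n$ is a generic subspace of $E_n$ of dimension $\min(I_n,\dim E_n)\ge\dim L_n^0$. The pairs consisting of such an $L$ and a tuple in $L^R$ form an irreducible variety. This variety contains the grid, paired with some $L\supseteq L^0$. In both cases, a generic tuple is therefore regular by Lemma 2.

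Let $(p_r)$ be generic, and let $p'$ be a member of any tuple with the same sum. We claim that $\Phi(p')$ lies in a single $T_r$. This suffices. The sum of the $T_r$ is direct and each $\Phi(p_r)$ is nonzero, so each $T_r$ then receives exactly one summand, which must equal $\Phi(p_r)$.

*Case $N\ge4$.* By Lemma 4 and semicontinuity, $C_r$ is spanned by $\Phi(p_r)$. By Lemma 1, $\Phi(p')$ lies in the span of the $\Phi(p_r)$. The closure of $\Phi(L)$ has dimension $D$ and spans a space of dimension at least $RD\ge R+D$. The trisecant lemma proves the claim.

*Case $N=3$.* Here $L=E$ and $\mathbf z_2=(\mathbf c_{11},\mathbf c_{32})$. For every regular tuple, the space $\{\mathbf g\in T_r:\pi_1\mathbf g\in T\}$ contains $C_r$, by Equation (7). It also contains

$$S_r=\{\Phi(\mathbf z_1(r),\mathbf z,\mathbf z_3(r)):\mathbf z\in E_2\}.$$

On the grid, it equals $S_r$ by Lemma 3. By semicontinuity, it equals $S_r$ generically. Lemma 1 thus gives

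$$\Phi(p')=\sum_r\Phi(\mathbf z_1(r),\tilde{\mathbf z}_r,\mathbf z_3(r))$$

for some $\tilde{\mathbf z}_r\in E_2$. The components with $n=2$ read $\mathbf z'_2\mathbf k_2'^{\mathrm T}=\sum_r\tilde{\mathbf z}_r\mathbf k_2(r)^{\mathrm T}$. The $\mathbf k_2(r)$ are independent, so $\tilde{\mathbf z}_r=\alpha_r\mathbf z_2'$ for some scalars $\alpha_r$.

We can now cancel the nonzero factor $\mathbf a'_{12}$ or $\mathbf a'_{32}$ from every component. All four products of $\mathbf a_{21}$ or $\mathbf a_{31}$ with $\mathbf a_{13}$ or $\mathbf a_{23}$ occur among the components. Hence

$$\mathbf z_1'\mathbf z_3'^{\mathrm T}=\sum_r\alpha_r\,\mathbf z_1(r)\mathbf z_3(r)^{\mathrm T}.$$

The trisecant lemma applies to the rank-1 matrices of size $2Q_1\times2Q_2$, because $4Q_1Q_2\ge R+2Q_1+2Q_2-1$. Since the $R$ matrices on the right are independent, only one $\alpha_r$ is nonzero. Thus $\Phi(p')\in S_r\subseteq T_r$. ∎

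With the selection matrices, the measurements are entries of $\mathcal X$. In particular, if $P\ge2$ and all $I_n\ge2P$, a generic tensor of rank $R=P^{N-1}$ is determined by $R$ explicitly given fibers in each mode.

## 4. RETRIEVING A CPD FROM LARGE BLOCK ROWS WITH ARBITRARY DIMENSIONS

The grid requires the block rows to have a common shape. For large block rows, we can instead use the stationarity argument of Ådlandsvik [15]. It was applied to irreducible representations in Blomenhofer and Casarotti [16], and we adapt it to the reducible space $V$.

We also use a theorem of Massarenti and Mella [17, Theorem 1.5]. *Suppose that an irreducible projective variety has a generically finite Gauss map, and that its affine tangent spaces at $R+1$ generic points are independent. Then a generic point of its $R$th secant variety lies in the span of a unique set of $R$ points of the variety.*

**Theorem 2.** *Let $K=\min_mK_m$ and $D=\sum_{m\ne n}P_{mn}-N+1$, where the sum runs over ordered pairs. With generic factor and generating matrices, the CPD can be retrieved if*

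*1) $P_{mm}\ge I_m$ for all $m$;*

*2) $P_{mn}\ge2$ for all $m\ne n$, and $I_n\ge\sum_{m:\,m\ne n}P_{mn}$ for all $n$;*

*3) $K>\binom D2$;*

*4) $K\ge R$.*

*Proof:* We have $L=E$ and may take $R=K$. The group $\Gamma=\prod_{m\ne n}GL(P_{mn})$ acts on $E$ with a dense orbit, and $\Phi$ is equivariant. The spaces $V_{mn}$ that contain the components $\mathbf a_{mn}\mathbf k_n^{\mathrm T}$ are irreducible and pairwise non-isomorphic. Every invariant subspace of $V$ is therefore a sum $V_S=\bigoplus_{(m,n)\in S}V_{mn}$.

A perturbation $\dot{\mathbf a}_{mn}=\theta_{mn}\mathbf a_{mn}$ changes component $(m,n)$ at the relative rate $c_{mn}=\theta_{mn}+\sum_{l\ne n}\theta_{nl}$. As in Lemma 2, $\sum_{n\ne m}c_{mn}$ is independent of $m$, and the tangent space $T(p)=d\Phi_p(E)$ at a generic $p$ has dimension $D$.

*Independent tangent spaces.* Let $U_j$ be the sum of the tangent spaces at $j$ generic points. For a further generic point $p$, let $d_j=\dim(T(p)\cap U_j)$. This sequence is nondecreasing. Suppose that $d_K>0$, and let $j\ge K$ be the first index with $d_{j+1}=d_j=:d$. Then $d_{K+i}\ge i+1$ for $0\le i\le j-K$.

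Adding a generic point does not change $T(p)\cap U_j$. Exchanging the $j$ points one at a time shows that this intersection depends only on $p$. As $p$ varies, these intersections span a nonzero invariant subspace $V_S\subseteq U_j$, and $T(p)\cap U_j=T(p)\cap V_S$. In particular, the $j$ tangent spaces are independent modulo $V_S$. Hence

$$\dim V_S+j(D-d)=\dim U_j\le jD-\sum_{i=1}^{j-K}i.$$

Since $j-K<d$, this gives $\dim V_S\le Kd+\binom d2$.

On the other hand, if $d\Phi_p(\dot p)\in V_S$, then $\dot{\mathbf a}_{mn}$ is parallel to $\mathbf a_{mn}$ for $(m,n)\notin S$. Requiring this for $(m,n)\in S$ as well imposes at most $\sum_S(P_{mn}-1)$ conditions. The remaining tangent vectors are given by rates $c_{mn}$ supported on $S$. A single nonzero rate is impossible, so they form a space of dimension at most $|S|-1$. Therefore $d+1\le\sum_SP_{mn}$, and

$$\dim V_S=\sum_SP_{mn}K_n\ge K(d+1).$$

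The two bounds give $K\le\binom d2\le\binom D2$, contradicting condition 3). Thus $d_K=0$, and $K+1$ generic tangent spaces are independent.

*Gauss map.* We must show that the contact space of a single generic point is one-dimensional. By equivariance, take all $\mathbf a_{mn}=\mathbf e_1$. View each component as an $N$th-order tensor. Vectors in $T(p)$ vanish at all entries with two indices different from $1$.

Let $\dot p$ be a contact direction, and let $\zeta$ move only $\mathbf a_{ml}$, in the direction $\mathbf e_2$. The condition $d^2\Phi_p(\dot p,\zeta)\in T(p)$ forces $\dot{\mathbf a}_{mn}$ to be parallel to $\mathbf e_1$ for $n\ne l$. Since $N\ge3$, this holds for all $\dot{\mathbf a}_{mn}$. The same condition then forces equal rates in all components that contain $\mathbf a_{ml}$. Thus $c_{ml}=c_{km}$ for all $k,l\ne m$. Hence all rates are equal, and $d\Phi_p(\dot p)$ is a multiple of $\Phi(p)$.

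The theorem of Massarenti and Mella now gives identifiability, and Section 2.1 gives retrieval. ∎

Condition 3) cannot hold for $N=3$. For fixed $N\ge4$, it holds once the $P_{mn}$ are large enough, provided that their ratios stay bounded.

## 5. SHARPNESS AND COMPARISON

### 5.1. Necessary Conditions

**Theorem 3.** *For arbitrary generating matrices, a generic CPD can be retrieved only if*

*1) $K_m\ge R$ for every $m$ with $I_m>\sum_{k\ne m}P_{km}$;*

*2) $\sum_mI_mK_m\ge R\big(\sum_nI_n-N+1\big)$.*

*Proof:* Condition 1): For such an $m$, there is a nonzero $\mathbf z$ with $\mathbf A^{(k,m)}\mathbf z=0$ for all $k\ne m$. If $K_m<R$, there is also a nonzero $\boldsymbol\alpha$ with $\sum_r\alpha_r\mathbf k_m(r)=0$. Adding any multiple of $\mathbf z\boldsymbol\alpha^{\mathrm T}$ to $\mathbf W^{(m)}$ then leaves all block rows unchanged.

Condition 2): The right-hand side is the dimension of the set of $R$-tuples of rank-1 tensors. If it exceeds the number of measurements, then the set of tuples that produce the same measurements as a generic tuple has positive dimension. ∎

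Consequently, condition 3) of Theorem 1 is necessary and sufficient when $I_n>(N-1)P_n$ for all $n$. For $I_n=I\ge2P$ and $P_n=P$, the largest generically retrievable rank always lies between $P^{N-1}$ and $P^{N-1}I/(I-1)$.

*Remark:* Two generating matrices per mode suffice by Theorem 1, but one does not. Let $I_n=I$, $P_n=P\ge2$ and $R=P^{N-1}$. If $\mathbf A^{(m,n)}$ is the same for all $m\ne n$, then all block rows share $P^N$ measurements. This leaves at most $R(NI-(N-1)P)$ independent measurements, fewer than the number of degrees of freedom.

*Remark:* Some restriction on the dimensions $P_{mn}$ is needed. Let $N=3$, $I_n=I\ge R$ and $P_{12}=P_{23}=P_{31}=R$, and let the other compressed dimensions be one. Then $K_m=R$ for all $m$. By Equation (2), the matrix

$$\big(\mathbf A^{(3,1)}\mathbf B^{(1)}\big)\big(\mathbf A^{(1,2)}\mathbf B^{(2)}\big)^{-\mathrm T}\big(\mathbf A^{(2,3)}\mathbf B^{(3)}\big)$$

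equals $\mathbf F\boldsymbol\Delta\mathbf F^{\mathrm T}$, with $\mathbf F=\mathbf A^{(3,1)}\mathbf W^{(1)}$ and $\boldsymbol\Delta$ diagonal. It is therefore symmetric, and the measurements lie in a set of dimension at most $3IR-\binom R2$. For $R\ge6$, this is less than $3IR-2R$, so generic retrieval fails.

### 5.2. Comparison With Conditions on a Single Block Row

Let $I_n=I$ and $P_n=P$. Counting parameters shows that the CPD of one compressed tensor can be generically unique only if

$$R\le\frac{IP^{N-1}}{I+(N-1)(P-1)}.\tag{11}$$

This limits every argument that starts from the uniqueness of one such CPD, whichever uniqueness theorem it uses. For $I=2P$, the bound in Theorem 1 is larger by the factor

$$1+\frac{(N-1)(P-1)}{2P}\ge\frac{N+3}{4}.$$

**Table 1** gives some values.

**TABLE 1 |** Bounds on the rank $R$ for $I_n=I$ and $P_n=P$. The columns for [2] and Theorem 1 are guarantees. Equation (11) is an upper limit for a single block row, and Theorem 3 is an upper limit for the full system.

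| $N$ | $I$ | $P$ | [2, Theorem 4] | Equation (11) | Theorem 1 | Theorem 3 |
|---|---|---|---|---|---|---|
| 3 | 100 | 10 | 81 | 84 | **100** | 100 |
| 3 | 20 | 10 | 20 | 52 | **100** | 103 |
| 6 | 6 | 3 | 6 | 91 | **243** | 282 |
| 10 | 4 | 2 | 4 | 157 | **512** | 660 |

## 6. CONCLUSION AND FURTHER WORK

We have shown that the block rows of a BRKS system can jointly determine a generic CPD when none of them does so alone. If $N\ge3$ and each mode is compressed to a common dimension $2\le P_n\le I_n/2$, then $R$ fibers per block row suffice, for generic generating matrices and for an explicit sampling pattern. This is the exact threshold when $I_n>(N-1)P_n$. Under the size conditions of Theorem 2, the same number of fibers suffices for block rows of different shapes. In these cases, any exact fit of the coupled model is the true decomposition.

Our proofs provide neither an efficient algorithm for finding this fit nor bounds on its sensitivity to noise. It also remains open whether $K_m\ge R$ suffices for all shapes with $P_{mn}\ge2$ and sufficiently large $I_n$.
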